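# LIMIT DISTRIBUTION OF THE INTEGRATED SQUARED ERROR OF A TRIGONOMETRIC REGRESSION ESTIMATOR WITH A DATA-DRIVEN NUMBER OF TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated squared error of the projection estimator (2) whose number of terms is chosen by Mallows' criterion. The regression function is any function of bounded quadratic variation other than a trigonometric polynomial. The design density has bounded quadratic variation and is bounded away from zero, and the errors are i.i.d. with a finite moment of order $8/3$. Asymptotic normality is proved as the sample size grows outside a set of finite logarithmic measure, and this bound on the exceptional set is shown to be best possible. Under a doubling condition on the optimal number of terms, we determine exactly the sequences of sample sizes along which this limit theorem holds. Nadaraya's theorems for a nonrandom number of terms are obtained under weaker assumptions.

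2020 *Mathematics Subject Classification.* 62G08, 62G20, 60F05.

Consider the regression model

$$Y_j=\mu(x_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

The errors are independent and identically distributed with mean zero and variance $\sigma^2>0$. The points $-\pi=x_0<x_1<\dots<x_n=\pi$ are generated by a known density $p$ through $\int_{-\pi}^{x_j}p(u)\,du=j/n$. With $\Delta_j=x_j-x_{j-1}$, the projection estimator of $\mu$ is

$$\mu_{nN}(x)=\sum_{|r|\le N}\hat c_re^{irx},\qquad \hat c_r=\frac1{2\pi}\sum_{j=1}^nY_j\Delta_je^{-irx_j}. \tag{2}$$

Put

$$L_n(N)=\frac n{2\pi}\int_{-\pi}^{\pi}[\mu_{nN}(x)-\mu(x)]^2dx,\qquad T_{nN}=\frac{L_n(N)}{2N+1},$$

$$\theta_1=\frac{\sigma^2}{4\pi^2}\int_{-\pi}^{\pi}p^{-1}(u)\,du,\qquad \theta_2=\frac{\sigma^4}{4\pi^3}\int_{-\pi}^{\pi}p^{-2}(u)\,du,$$

and define $U_{nN}$ in the same way as $T_{nN}$, with $E\mu_{nN}$ in place of $\mu$. Throughout, $\xi$ and $\xi'$ are independent standard normal variables.

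For a positive $p\in C^1$, errors with four moments and a periodic $\mu$ with bounded second derivative, Nadaraya [1] proved that

$$\sqrt{2N+1}\,(T_{nN}-\theta_1)\theta_2^{-1/2}\xrightarrow{d}\xi \tag{3}$$

if $N$ is nonrandom, $N^2\ln N/n\to0$ and $n\ln^2N/N^{9/2}\to0$. He also proved this for $U_{nN}$, with $N\to\infty$ in place of the last condition. The conditions of (3) exclude the number of terms which minimizes the risk, since for such functions it is $O(n^{1/5})$. For nonrandom $N$ they can be relaxed by means of general theorems on quadratic forms [2], [3]. For kernel estimators, limit theorems are also known when the bandwidth is random but close to a nonrandom sequence [4], [5].

In practice $N$ is chosen from the data, commonly by Mallows' criterion [6]. Shibata [7], Li [8], and Polyak and Tsybakov [9] gave conditions under which the ratio of the resulting loss to the smallest loss tends to one. Kneip [10] bounded their difference. In our normalization his bound has the order of the square root of the minimal risk, and so, up to logarithms, do the remainders in later oracle inequalities such as [11]. This is at least as large as the fluctuations of $L_n$, so these results do not determine the limit law. Maillard [12] obtained a local Brownian approximation of cross-validation criteria for trigonometric density estimators, assuming that the squared Fourier coefficients decrease monotonically and at a polynomial rate.

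Our aim is to find the limit law under Mallows' choice without any assumption on the shape of the sequence of Fourier coefficients. The difficulty is that the risk may then have several distant minima of almost equal depth. The main result, Theorem 2, states that for every non-polynomial $\mu$ of bounded quadratic variation, under the conditions on the design and errors given below, the normal limit holds outside a set of sample sizes $\mathcal E$ with $\sum_{n\in\mathcal E}1/n<\infty$. Theorem 3 gives a necessary and sufficient condition for this limit under a doubling assumption. Theorem 4 exhibits a non-normal limit and shows that the bound on $\mathcal E$ cannot be improved. We know of no earlier results of these three kinds for this estimator. Theorem 1, which contains both theorems of [1] quoted above, is the first step.

For a function $f$ on $[-\pi,\pi]$ let

$$v(f)=\sup_{u_0<\dots<u_k}\Big(\sum_l|f(u_l)-f(u_{l-1})|^2\Big)^{1/2},\qquad \|f\|_V=\sup|f|+v(f).$$

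Wiener's class $V_2$ of functions of bounded quadratic variation is defined by $\|f\|_V<\infty$. It contains all functions of bounded variation and all Hölder functions of order $1/2$. Neither continuity nor periodicity is required. *We assume throughout that*

$$\mu\in V_2,\qquad p\in V_2,\qquad \inf p>0,\qquad E|\varepsilon_1|^q<\infty\ \text{ for some } 2<q\le4 .$$

A nonrandom sequence of integers $m=m(n)$ is called *admissible* if

$$m\to\infty,\qquad m=o(n),\qquad m=O(n^{2-4/q}). \tag{4}$$

The letters $C,c$ denote positive constants independent of $n$, and $n$ is taken sufficiently large. Limit statements may be read along any sequence of sample sizes on which their hypotheses hold. We write $\|X\|_q=(E|X|^q)^{1/q}$, $\|A\|$ for the operator norm of a matrix, and $\operatorname{osc}$ for the difference between the supremum and the infimum.

Clearly $c\le n\Delta_j\le C$. Denote

$$\Delta_*=\max_j\Delta_j,\qquad M=[\pi/\Delta_*]\asymp n,\qquad w_j=\frac{\sqrt n\,\Delta_j}{2\pi},\qquad \gamma_r=\sum_jw_j^2e^{-irx_j},$$

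$$c_r(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(x)e^{-irx}dx,\qquad t_r=\sqrt n\,c_r(\mu),\qquad \beta_r=\sqrt n\,E\hat c_r-t_r,$$

$$b(N)=\sum_{|r|>N}|c_r(\mu)|^2,\qquad R_s(N)=(2N+1)\theta_1+s\,b(N),\quad s>0 .$$

The quantity $R_n(N)$ is the principal part of the risk $EL_n(N)$. The first assertion of the next lemma is a form of the classical large sieve inequality.

**Lemma 1.** *The matrix $F=(w_je^{-irx_j})_{|r|\le M,\,j\le n}$ satisfies $\|F\|\le C$. Moreover, $b(N)\le C/(N+1)$ for $N\ge0$, and*

$$\sum_{|r|\le M}|\beta_r|^2\le C,\qquad \sum_{|r|\le M}\Big|\gamma_r-\frac{c_r(1/p)}{2\pi}\Big|^2\le\frac Cn. \tag{5}$$

*Proof.* Let $f\in V_2$ be extended periodically and let $0<h\le1$. Grouping the points $x$ into progressions with step $h$ gives $\int_{-\pi}^{\pi-h}|f(x+h)-f(x)|^2dx\le h\,v^2(f)$. The integral over $[\pi-h,\pi]$ is at most $4h\sup|f|^2$. Parseval's identity with $h=1/N$ therefore yields

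$$\sum_{|r|\le N}r^2|c_r(f)|^2\le CN\|f\|_V^2. \tag{6}$$

Summation over dyadic blocks gives the bound for $b(N)$.

For a vector $(a_j)$ let $a(x)$ be the step function equal to $a_j$ on $I_j=(x_{j-1},x_j]$, with $a(-\pi)=a_1$. Define $\Delta(x)$ in the same way, and put $\tilde c_r(a)=(2\pi)^{-1}\sum_ja_j\Delta_je^{-irx_j}$. We have

$$\Delta_je^{-irx_j}=g(r\Delta_j)\int_{I_j}e^{-irx}dx,\qquad g(y)=\frac{iy}{e^{iy}-1}=\sum_{k\ge0}g_ky^k,$$

where $g_0=1$ and the radius of convergence is $2\pi$. Since $M\Delta_*\le\pi$,

$$\tilde c_r(a)=\sum_{k\ge0}g_kr^kc_r(\Delta^ka),\qquad |r|\le M. \tag{7}$$

By the inequalities of Minkowski and Bessel,

$$\sum_{|r|\le M}|\tilde c_r(a)|^2\le\Big(\sum_k|g_k|\pi^k\Big)^2\int_{-\pi}^{\pi}|a(x)|^2dx\le\frac Cn\sum_j|a_j|^2 .$$

As $(Fa)_r=\sqrt n\,\tilde c_r(a)$, this proves $\|F\|\le C$.

Now take either $f=\mu$, $a_j=\mu(x_j)$, or $f=1/p$, $a_j=n\Delta_j=\int_{I_j}f\cdot np\,dx$. In both cases $f\in V_2$, and $a_j$ is the mean of $f$ under a probability measure on $I_j$. Hence $\|a\|_V\le\|f\|_V$ by Jensen's inequality, and

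$$\int_{-\pi}^{\pi}|a-f|^2dx\le\Delta_*\sum_j(\operatorname{osc}_{I_j}f)^2\le\frac Cn.$$

In particular $v(\Delta)\le C/n\le C\Delta_*$, so that $\|\Delta^ka\|_V\le Ck\Delta_*^k$ for $k\ge1$. From (6) and (7),

$$\Big(\sum_{|r|\le M}|\tilde c_r(a)-c_r(a)|^2\Big)^{1/2}\le C\sum_{k\ge1}|g_k|M^{k-1/2}k\Delta_*^k\le CM^{-1/2}.$$

Thus $\sum_{|r|\le M}|\tilde c_r(a)-c_r(f)|^2\le C/n$. The two choices of $f$ give (5). $\square$

Put $Z_r=\sum_jw_j\varepsilon_je^{-irx_j}$ and $\tilde\theta=\sum_jw_j^2\varepsilon_j^2$, so that $\sqrt n\,\hat c_r=t_r+\beta_r+Z_r$. Introduce the real processes

$$Q(N)=\sum_{|r|\le N}(|Z_r|^2-\tilde\theta),\qquad \Lambda(N)=\sum_{|r|\le N}\bar t_r(Z_r+\beta_r),\qquad \rho(N)=\sum_{|r|\le N}(2\bar\beta_rZ_r+|\beta_r|^2),$$

all equal to zero at $N=-1$. Parseval's identity gives

$$\begin{aligned}(2N+1)U_{nN}&=(2N+1)\tilde\theta+Q(N),\\ L_n(N)&=R_n(N)+(2N+1)(\tilde\theta-\theta_1)+Q(N)+\rho(N).\end{aligned} \tag{8}$$

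**Lemma 2.** *For $-1\le N<N'\le M$,*

$$\big\|\operatorname{osc}_{[N,N']}Q\big\|_q\le C\sqrt{N'-N},\qquad \big\|\operatorname{osc}_{[N,N']}\Lambda\big\|_q\le C\sqrt{nb(N)-nb(N')},$$

*and $\|\max_{N\le M}|\rho(N)|\|_q\le C$. If $N\to\infty$ and $N=o(n)$, then $EQ^2(N)\sim(2N+1)\theta_2$.*

*Proof.* Burkholder's inequality [13] and Minkowski's inequality give $\|\sum d_j\|_q^2\le C\sum\|d_j\|_q^2$ for martingale differences $d_j$. Applying this once to a linear form and twice to a quadratic form, we get

$$\Big\|\sum_ja_j\varepsilon_j\Big\|_q^2\le C\sum_ja_j^2,\qquad \Big\|\sum_{j\ne l}a_{jl}\varepsilon_j\varepsilon_l\Big\|_q^2\le C\sum_{j\ne l}a_{jl}^2. \tag{9}$$

Let $F_I$ consist of the rows of $F$ with indices in $I=\{r:N<|r|\le N'\}$. The matrix of the form $Q(N')-Q(N)$ is $F_I^*F_I$ with its diagonal removed. Since $F_I^*F_I$ has bounded norm and rank at most $|I|$, the sum of the squares of its entries is at most $C|I|$. By (9) and Lemma 1,

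$$\|Q(N')-Q(N)\|_q^2\le C(N'-N),\qquad \Big\|\sum_{r\in I}\bar u_rZ_r\Big\|_q^2\le C\sum_{r\in I}|u_r|^2$$

for $u_r=t_r$ and for $u_r=\beta_r$.

We now use a theorem of Móricz [14, Theorem 1]. If $q>2$, $z_k\ge0$ and $E|S_l-S_j|^q\le(z_{j+1}+\dots+z_l)^{q/2}$ for all $j<l$, then $E\max_{j\le k\le l}|S_k-S_j|^q$ obeys the same bound, up to a factor depending only on $q$. This gives the required estimates for $Q$ and for the random parts of $\Lambda$ and $\rho$. Their nonrandom parts are covered by (5) and the Cauchy–Schwarz inequality.

Finally, $FF^*$ has entries $\gamma_{r-s}$ and $\sum_jw_j^4=O(1/n)$. Therefore

$$\frac{EQ^2(N)}{2N+1}=2\sigma^4\sum_{|k|\le2N}\Big(1-\frac{|k|}{2N+1}\Big)|\gamma_k|^2+O\Big(\frac Nn\Big).$$

By (5) and dominated convergence this tends to $2\sigma^4(2\pi)^{-2}\sum_k|c_k(1/p)|^2=\theta_2$. $\square$

**Lemma 3.** *Let $m\to\infty$, $m=o(n)$. Form a vector from a fixed number of variables $Q(N)/\sqrt m$ and $[\Lambda(N')-\Lambda(N)]/\sqrt m$, where all indices are nonrandom and $O(m)$, and $n|b(N)-b(N')|=O(m)$ for the variables of the second kind. Every sequence of sample sizes has a subsequence along which this vector converges in distribution, together with its first two moments, to a Gaussian vector whose $Q$-part and $\Lambda$-part are independent.*

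*Proof.* By Lemma 2 we may pass to a subsequence on which the means and covariances converge. The two parts are uncorrelated, because the quadratic forms have zero diagonal. A centered linear combination of the coordinates is a polynomial

$$\Pi=\sum_{j\ne l}a_{jl}\varepsilon_j\varepsilon_l+\sum_ja_j\varepsilon_j$$

with convergent variance. Its symmetric matrix $A$, with zero diagonal, satisfies $\|A\|=O(m^{-1/2})$. By the Cauchy–Schwarz inequality, $\max_j|a_j|=O(\sqrt{m/n})$. Thus the numbers $z_j=a_j^2+\sum_la_{jl}^2$ have a bounded sum, and $\max_jz_j\to0$.

Following the method of Lindeberg and Rotar' [15], replace the $\varepsilon_j$ one at a time by independent normal variables with the same mean and variance. The polynomial is affine in each variable. Taylor's formula and (9) show that the $j$th replacement changes $Ee^{it\Pi}$ by at most $C(t)z_j^{q'/2}$, where $q'=\min(q,3)>2$. The total change tends to zero.

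For normal variables, an orthogonal transformation turns $\Pi$ into $\sum_k[\lambda_k(\xi_k^2-1)+u_k\xi_k]$, where the $\xi_k$ are independent standard normal and $\max|\lambda_k|\to0$. The logarithm of its characteristic function is

$$\sum_k\Big[-\frac12\ln(1-2it\lambda_k)-it\lambda_k-\frac{t^2u_k^2}{2(1-2it\lambda_k)}\Big]=-\frac{t^2}2E\Pi^2+o(1).$$

The Cramér–Wold theorem completes the proof. $\square$

To estimate $\sigma^2$ and $\theta_1$ we use the difference estimator of Rice [16]:

$$S_n^2=\frac1{2n}\sum_{j=2}^n(Y_j-Y_{j-1})^2,\qquad \hat\theta=\frac{S_n^2}{4\pi^2}\int_{-\pi}^{\pi}p^{-1}(u)\,du .$$

**Lemma 4.** *If $m$ is admissible, then $\delta_n:=|\tilde\theta-\theta_1|+2|\hat\theta-\theta_1|=o_P(m^{-1/2})$.*

*Proof.* We first show that for weights $0\le a_j\le C/n$,

$$\sum_ja_j(\varepsilon_j^2-\sigma^2)=o_P(m^{-1/2}). \tag{10}$$

For $q=4$ the sum is $O_P(n^{-1/2})$. For $q<4$, split $\varepsilon_j^2-\sigma^2$ into a bounded centered part and a centered part whose absolute moment of order $q/2$ is at most $\eta$. The first part contributes $O_P(n^{-1/2})$. To the second we apply the inequality $E|\sum X_j|^s\le2\sum E|X_j|^s$, valid for independent centered variables and $1\le s\le2$ [17]. Its contribution has $L_{q/2}$-norm at most $C\eta^{2/q}n^{2/q-1}\le C\eta^{2/q}m^{-1/2}$. Since $\eta$ is arbitrary, (10) follows.

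By (5), $E\tilde\theta=\sigma^2\gamma_0=\theta_1+O(n^{-1/2})$. Also, $v(\mu)<\infty$ and $\sum_j\varepsilon_j\varepsilon_{j-1}=O_P(\sqrt n)$ imply

$$S_n^2=\frac1{2n}\sum_{j=2}^n(\varepsilon_j^2+\varepsilon_{j-1}^2)+O_P(n^{-1/2}).$$

It remains to apply (10) to $\tilde\theta$ and to this sum. $\square$

A random value of $N$ is always substituted into $U_{nN}$, $L_n(N)$ and $R_n(N)$ after these have been defined for fixed $N$.

**Theorem 1.** *Let $m$ be admissible, and let $N$ be a nonnegative integer, possibly depending on the observations, with $N/m\xrightarrow{P}1$. Then*

$$\sqrt{2N+1}\,(U_{nN}-\theta_1)\theta_2^{-1/2}\xrightarrow{d}\xi,\qquad \frac{L_n(N)-R_n(N)}{\sqrt{(2N+1)\theta_2}}\xrightarrow{d}\xi .$$

*Proof.* Lemmas 2 and 3 give $Q(m)/\sqrt{(2m+1)\theta_2}\xrightarrow{d}\xi$. We pass to the random index by Anscombe's argument [18]. For $z>0$ and $0<\eta<1$, Lemma 2 yields

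$$P\{|Q(N)-Q(m)|>z\sqrt m\}\le P\{|N-m|>\eta m\}+Cz^{-q}\eta^{q/2}.$$

Hence $Q(N)-Q(m)=o_P(\sqrt m)$. Now use (8), Lemma 4 and the bound for $\rho$. $\square$

With four moments, Theorem 1 covers every nonrandom $N\to\infty$ with $N=o(n)$. For the functions considered in [1] we have $b(N)=o(N^{-4})$, so (3) holds if in addition $n=O(N^{9/2})$. The condition $N=o(n)$ cannot be dropped. Indeed, for constant $p$ and $2N+1=n$ we have $U_{nN}=n^{-1}\sum\varepsilon_j^2$, whose limit variance depends on $E\varepsilon_1^4$.

We turn to Mallows' choice. Let $\hat N$ be the least minimizer over $0\le N\le M$ of

$$\widehat R_n(N)=2(2N+1)\hat\theta-n\sum_{|r|\le N}|\hat c_r|^2 .$$

Expanding the squares gives

$$\widehat R_n(N)+nb(-1)=R_n(N)+(2N+1)(2\hat\theta-\tilde\theta-\theta_1)-Q(N)-2\Lambda(N)-\rho(N). \tag{11}$$

The next lemma locates the minimum of this process. Its proof uses the standard peeling method of model selection (cf. [10], [11]).

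**Lemma 5.** *Let an interval of integers $J\subset[0,M]$, a point $\nu\in J$ and a number $h\ge1$ be nonrandom, with $h=O(m)$ for some admissible $m$. Put $D(N)=R_n(N)-R_n(\nu)$ and suppose that*

$$D(N)\ge0,\qquad |N-\nu|\le C\big(h+\sqrt h\,D(N)\big),\qquad N\in J. \tag{12}$$

*If $\tilde N$ minimizes either $\widehat R_n$ or $L_n$ over $J$, then $\tilde N-\nu=O_P(h)$, and each of*

$$D(\tilde N),\qquad L_n(\tilde N)-L_n(\nu),\qquad \widehat R_n(\tilde N)-\widehat R_n(\nu)$$

*is $O_P(\sqrt h)$.*

*Proof.* Put $y(N)=D(N)/\sqrt h$ and $\chi(N)=|N-\nu|+n|b(N)-b(\nu)|$. Since $n|b(N)-b(\nu)|\le D(N)+2\theta_1|N-\nu|$, condition (12) gives $\chi(N)\le Ch(1+y(N))$. Let

$$H(N)=|Q(N)-Q(\nu)|+2|\Lambda(N)-\Lambda(\nu)|+|\rho(N)-\rho(\nu)| .$$

As $b$ is monotone, the sets $J_k=\{N\in J:\chi(N)\le2^kh\}$, $k\ge0$, are intervals containing $\nu$. By Lemma 2, $\|\max_{J_k}H\|_q\le C\sqrt{2^kh}$. Consequently

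$$\Xi=h^{-1/2}\sum_{k\ge0}2^{-3k/4}\max_{J_k}H=O_P(1).$$

The least $k$ with $N\in J_k$ satisfies $2^k\le C(1+y(N))$, so $H(N)\le C\,\Xi\sqrt h\,(1+y(N))^{3/4}$.

Let $\Phi$ be either $L_n$ or $\widehat R_n$. By (8) and (11), for all $N\in J$,

$$\Big|\frac{\Phi(N)-\Phi(\nu)}{\sqrt h}-y(N)\Big|\le C\,\Xi\,(1+y(N))^{3/4}+C\delta_n\sqrt h\,(1+y(N)). \tag{13}$$

Here $\delta_n\sqrt h\xrightarrow{P}0$ by Lemma 4. At a minimizer of $\Phi$ the left side is at least $y(N)$, which forces $y(\tilde N)=O_P(1)$. Substituting this into (12), and into (13) for both choices of $\Phi$, proves the lemma. $\square$

Let $\nu(s)$ be the least minimizer of $R_s(N)$ over $N\ge0$, and write

$$\nu_n=\nu(n),\qquad D_n(N)=R_n(N)-R_n(\nu_n).$$

The identity $R_n(N)=(n/s)R_s(N)+(1-n/s)(2N+1)\theta_1$ implies

$$D_n(N)\ge R_n(N)-R_n(\nu(s))\ge2\theta_1\Big(1-\frac ns\Big)\big(N-\nu(s)\big) \tag{14}$$

for all real $n,s>0$. Taking $N=\nu_n$ shows that $\nu(s)$ is nondecreasing. By Lemma 1, $2\theta_1\nu(s)\le R_s([\sqrt s])\le C\sqrt s$ for $s\ge1$. We shall use the condition

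$$b(N)>0\ \text{ for all }N,\qquad \nu_n=O(n^{2-4/q}). \tag{15}$$

Its first part says that $\mu$ is not almost everywhere equal to a trigonometric polynomial. *Its second part holds automatically if $q\ge8/3$.* Under (15), for every $N$ there is $N'$ with $b(N')<b(N)$, and then $R_s(N')<R_s(N)$ for large $s$. Hence $\nu(s)\to\infty$, and $\nu_n$ is admissible.

**Theorem 2.** *Let (15) hold. There is a set $\mathcal E$ of positive integers, depending only on $\mu$ and $\theta_1$, such that*

$$\sum_{n\in\mathcal E}\frac1n<\infty$$

*and, as $n\to\infty$ outside $\mathcal E$,*

$$\frac{L_n(\hat N)-R_n(\nu_n)}{\sqrt{(2\nu_n+1)\theta_2}}\xrightarrow{d}\xi . \tag{16}$$

*Moreover, outside $\mathcal E$,*

$$\hat N-\nu_n=O_P\big(\nu_n^{2/3}\ln^{4/3}\nu_n\big),\qquad L_n(\hat N)-\min_{0\le N\le M}L_n(N)=O_P\big(\nu_n^{1/3}\ln^{2/3}\nu_n\big). \tag{17}$$

By Kronecker's lemma, $\mathcal E$ has density zero. The proof rests on (14): the risk can have distant near-minima only where $\nu(s)$ grows quickly, and a monotone function can do so only rarely. The idea of discarding a set of finite logarithmic measure for this reason comes from Borel's growth lemma and Wiman–Valiron theory [19], where the central index of a power series plays the role of $\nu(s)$.

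*Proof.* Let $0<\eta\le1$. Using (14) with $s=ne^{\eta}$ and with $s=ne^{-\eta}$, and noting that $|1-n/s|\ge\eta/2$ in both cases, we obtain for all $N\ge0$

$$|N-\nu_n|\le\nu(ne^{\eta})-\nu(ne^{-\eta})+\frac{D_n(N)}{\theta_1\eta}. \tag{18}$$

For $j\ge3$ put

$$\ell_j=j^3\ln^4j,\qquad \eta_j=\frac1{j\ln^2j},\qquad s_j=\inf\{s\ge1:\nu(s)>\ell_j\}.$$

The $s_j$ are finite and nondecreasing, and $s_j\ge c\ell_j^2$ because $\nu(s)\le C\sqrt s$. Define

$$\mathcal E=\bigcup_{j\ge3}\{n:|\ln(n/s_j)|\le\eta_j\}.$$

Then $\sum_{n\in\mathcal E}1/n\le\sum_j(2\eta_j+e/s_j)<\infty$.

A large $n\notin\mathcal E$ satisfies $s_j<n<s_{j+1}$ for some $j=j(n)\to\infty$. With $\eta=\eta_{j+1}<\eta_j$ we have $s_j<ne^{-\eta}<ne^{\eta}<s_{j+1}$, and therefore

$$\ell_j<\nu(ne^{-\eta})\le\nu_n\le\nu(ne^{\eta})\le\ell_{j+1}.$$

Put $h=j^2\ln^4j\asymp\nu_n^{2/3}\ln^{4/3}\nu_n$. Since $\ell_{j+1}-\ell_j\le Ch$ and $1/\eta\le C\sqrt h$, inequality (18) gives (12) with $J=[0,M]$ and $\nu=\nu_n$.

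Lemma 5, applied to $\hat N$ and to a minimizer of $L_n$, proves (17). It also shows that $L_n(\hat N)-L_n(\nu_n)=O_P(\sqrt h)=o_P(\sqrt{\nu_n})$. Thus (16) follows from Theorem 1 with $N=\nu_n$. $\square$

If $\nu_n$ has no very large jumps, the sequences along which (16) holds can be described exactly.

**Theorem 3.** *Let (15) hold, and let $n\to\infty$ along a sequence on which $\nu_{2n}=O(\nu_n)$. Then (16) holds along this sequence if and only if, along it,*

$$\nu_n^{-1/2}\min_{|N-\nu_n|\ge\eta\nu_n}D_n(N)\to\infty\qquad\text{for every }\eta>0. \tag{19}$$

*In that case $\hat N/\nu_n\xrightarrow{P}1$.*

*Proof.* Write $\nu=\nu_n$, $D=D_n$, and choose a constant $K$ with $2\nu_{2n}\le K\nu$. By (14) with $s=2n$,

$$D(N)\ge\theta_1N/2\qquad\text{for }N\ge K\nu. \tag{20}$$

Suppose that (19) holds. We can choose $\eta_n\to0$ so slowly that $h=\eta_n\nu\ge1$ and $D(N)\ge\sqrt{\nu/\eta_n}=\nu/\sqrt h$ whenever $|N-\nu|\ge h$. Together with (20), this gives (12) with $h=o(\nu)$. Lemma 5 and Theorem 1 yield (16) and $\hat N/\nu\xrightarrow{P}1$.

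Now suppose that (16) holds but (19) fails. We shall show that the limit of

$$X_n=\nu^{-1/2}[L_n(\hat N)-R_n(\nu)]$$

has a positive mean, which is a contradiction. Along a subsequence there are constants $\eta,A>0$ and integers $N'$ with $|N'-\nu|\ge\eta\nu$ and $D(N')\le A\sqrt\nu$. Fix $B\ge A$ and $0<\tau<1$. Below, $n$ is large depending on $B$ and $\tau$, but the constants $C,c,c_0$ do not depend on them.

By (20), the set $\mathcal J=\{N:D(N)\le B\sqrt\nu\}$ lies in $[0,K\nu]$. Also by (20), condition (12) holds on $[0,M]$ with $h=\nu$, so Lemma 5 gives

$$\omega(B):=\limsup_nP\{\hat N\notin\mathcal J\}\to0\qquad\text{as }B\to\infty.$$

For $N_1,N_2\in\mathcal J$ we have

$$n|b(N_1)-b(N_2)|\le2\theta_1|N_1-N_2|+B\sqrt\nu. \tag{21}$$

Divide $[0,K\nu]$ into at most $C/\tau$ blocks of length at most $\tau\nu$. In each block meeting $\mathcal J$ select a point at which $D$ is smallest. Let $\mathcal F\subset\mathcal J$ consist of $\nu$, $N'$ and the selected points. Put

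$$G(N)=2[\Lambda(N)-\Lambda(\nu)]-D(N),$$

$$\zeta_n=\nu^{-1/2}\big[\max_{\mathcal J}G-\max_{\mathcal F}G\big],\qquad \Psi_n=\nu^{-1/2}\big[\max_{\mathcal F}(Q+G)-\max_{\mathcal F}G\big].$$

The nonnegative variable $\sqrt\nu\,\zeta_n$ is at most twice the largest oscillation of $\Lambda$ on the intersection of a block with $\mathcal J$. By Lemma 2 and (21), $E\zeta_n^q\le C\tau^{q/2-1}$. Further, $|\Psi_n|\le\nu^{-1/2}\max_{N\le K\nu}|Q(N)|$, so $\|\Psi_n\|_q\le C$.

By (8), (11) and Lemmas 2 and 4, uniformly in $N\le K\nu$,

$$L_n(N)-R_n(\nu)\ge Q(N)+o_P(\sqrt\nu),$$

and $\widehat R_n(N)$ equals $-Q(N)-G(N)+o_P(\sqrt\nu)$ plus a term independent of $N$. On the event $\{\hat N\in\mathcal J\}$ we therefore have $Q(\hat N)\ge\max_{\mathcal F}(Q+G)-\max_{\mathcal J}G+o_P(\sqrt\nu)$, and hence

$$X_n\ge\Psi_n-\zeta_n+o_P(1). \tag{22}$$

Enumerate $\mathcal F$ beginning with $\nu,N'$. Pass to a subsequence on which $|\mathcal F|$ is constant and the points of $\mathcal F$, divided by $\nu$, converge to $u_1,u_2,\ldots\in[0,K]$. Then $|u_1-u_2|\ge\eta$. By Lemma 3 and (21) we may also assume that the restrictions of $Q/\sqrt\nu$ and $G/\sqrt\nu$ to $\mathcal F$ converge jointly to independent Gaussian vectors $(W_k)$ and $(\Gamma_k)$. Lemma 2 gives $EW_k=0$ and $EW_k^2=2\theta_2u_k$. Since

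$$\max_{\mathcal F}G-\min(G(\nu),G(N'))\le2\operatorname{osc}_{\mathcal J}\Lambda+A\sqrt\nu,$$

Lemma 2 and (21) also give $E[\max_k\Gamma_k-\min(\Gamma_1,\Gamma_2)]\le C$.

Let $k$ be the first index at which $\Gamma$ is largest, and let $l$ be the first of the indices $1,2$ with $|u_l-u_k|\ge\eta/2$. The limit $\Psi$ of $\Psi_n$ satisfies

$$\Psi\ge W_k+\big(W_l-W_k-(\Gamma_k-\Gamma_l)\big)^+ .$$

Conditionally on $\Gamma$, the variable $W_k$ has mean zero, and $W_l-W_k$ is centered normal with standard deviation at least $\sqrt{2\theta_2}\,|\sqrt{u_l}-\sqrt{u_k}|\ge c$. By Markov's inequality, $\Gamma_k-\Gamma_l\le2C$ with probability at least $1/2$. Hence $E\Psi\ge c_0>0$.

Finally, pass to a joint limit of $X_n,\Psi_n,\zeta_n$ and the indicator of $\{\hat N\in\mathcal J\}$. By (16), the limit of $X_n$ has mean zero and variance $2\theta_2$. From (22) and the Cauchy–Schwarz inequality,

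$$0\ge c_0-C\tau^{1/2-1/q}-C\sqrt{\omega(B)} .$$

This is impossible for small $\tau$ and large $B$. $\square$

The doubling condition holds for all $n$ if $b(N)\asymp N^{-\kappa}$ for some $\kappa>0$. Indeed, both terms of $R_n(\nu_n)$ are then $O(n^{1/(1+\kappa)})$, which forces $\nu_n\asymp n^{1/(1+\kappa)}$.

As an example, take $q\ge8/3$ and the Weierstrass function $\mu(x)=2\sum_{k\ge1}2^{-k}\cos2^kx$, which is Hölder of order $1/2$. Here $R_n$ increases with slope $2\theta_1$ on each interval $[2^{k-1},2^k)$, and

$$R_n(2^k)-R_n(2^{k-1})=\theta_12^k(1-n/n_k),\qquad n_k=\theta_18^k/2 .$$

Thus $\nu_n=2^k$ for $n_k<n\le n_{k+1}$ and large $k$. By Theorem 3, (16) holds along a sequence exactly when $n^{-5/6}\min_k|n-n_k|\to\infty$.

**Corollary.** *Let (15) hold, and let $b([yN])/b(N)\to y^{-\kappa}$ as $N\to\infty$ for some $\kappa>0$ and all $y>0$. Then (16) holds and $\hat N/\nu_n\xrightarrow{P}1$, with no exceptional set.*

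*Proof.* Let $m$ be the least positive integer with $\kappa nb(m)\le2\theta_1m$. Then $m\to\infty$ and $b(m-1)\sim b(m)$, so $\kappa nb(m)\sim2\theta_1m$. For $\lambda=1,2$,

$$\frac{R_{\lambda n}([ym])}{2\theta_1m}\to y+\frac{\lambda}{\kappa}\,y^{-\kappa}$$

locally uniformly in $y>0$. Both terms of $R_{\lambda n}$ are monotone, so the left side is uniformly large for small and for large $y$. The limit has its only minimum at $y=\lambda^{1/(1+\kappa)}$. Hence $\nu_n\sim m$, $\nu_{2n}=O(m)$, and the minimum in (19) is at least $c(\eta)\nu_n$. Theorem 3 applies. $\square$

We now show that in general the bound on $\mathcal E$ in Theorem 2 cannot be improved, even for entire functions.

**Theorem 4.** *Fix $p$ and the error distribution, and let $0<\psi(n)\to\infty$. There are an entire $2\pi$-periodic function $\mu$ satisfying (15) and a set $\mathcal E_0$ with $\sum_{n\in\mathcal E_0}\psi(n)/n=\infty$ such that, as $n\to\infty$ in $\mathcal E_0$,*

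$$\frac{L_n(\hat N)-R_n(\nu_n)}{\sqrt{(2\nu_n+1)\theta_2}}\xrightarrow{d}\xi\cdot I\big\{\xi+2\theta_1\theta_2^{-1/2}\xi'>0\big\}. \tag{23}$$

*Consequently, $\sum_{n\in\mathcal E}\psi(n)/n=\infty$ for every set $\mathcal E$ outside which (16) holds for this $\mu$.*

*Proof.* Let $m_0=0$ and $m_k=k!$ for $k\ge1$. Choose integers $n_k\ge\exp(m_k^2)$ such that $n_{k+1}\ge4n_k$ and $\psi(n)\ge m_k$ for $n\ge n_k$. Put

$$\mu(x)=2\sum_{k\ge1}\Big(\frac{\theta_1(m_k-m_{k-1})}{n_k}\Big)^{1/2}\cos m_kx,\qquad \mathcal E_0=\bigcup_k\Big\{n:n_k<n\le n_k+\frac{n_k}{m_k}\Big\}.$$

This function is entire. In particular $b(N)\le Ce^{-N}$, so $\nu_n=O(\ln n)$ and (15) holds. Each block of $\mathcal E_0$ contributes at least $1/4$ to $\sum\psi(n)/n$.

Let $n$ belong to the $k$th block, and write $m=m_k$, $m'=m_{k-1}=o(m)$. The function $R_n$ increases with slope $2\theta_1$ on each interval $[m_{l-1},m_l)$, and

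$$R_n(m_l)-R_n(m_{l-1})=2\theta_1(m_l-m_{l-1})(1-n/n_l).$$

Here $n/n_l\ge4$ for $l<k$ and $n/n_l\le1/2$ for $l>k$. It follows that $\nu_n=m$, that $0<R_n(m')-R_n(m)\le2\theta_1$, and that

$$R_n(N)-R_n(m')\ge\theta_1|N-m'|\quad(N<m),\qquad R_n(N)-R_n(m)\ge\theta_1(N-m)\quad(N\ge m).$$

Apply Lemma 5 with $h=1$ to $[0,m-1]$ and to $[m,M]$, with reference points $m'$ and $m$. Since $Q(m')=o_P(\sqrt m)$, formulas (8) and (11) give

$$L_n(\hat N)-R_n(m)=Q(m)\,I\{\hat N\ge m\}+o_P(\sqrt m),$$

$$\min_{N<m}\widehat R_n(N)-\min_{m\le N\le M}\widehat R_n(N)=Q(m)+2[\Lambda(m)-\Lambda(m')]+o_P(\sqrt m).$$

The event $\{\hat N\ge m\}$ occurs exactly when the last difference of minima is positive.

Now $2[\Lambda(m)-\Lambda(m')]=4t_m\operatorname{Re}(Z_m+\beta_m)$, where $t_m^2\sim\theta_1m$. The error of the Riemann sum for $\mu(x)e^{-imx}$ is $O(m/n)$, so $\beta_m=O(m/\sqrt n)\to0$. By (5) and the Riemann–Lebesgue lemma,

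$$E(\operatorname{Re}Z_m)^2=\frac{\sigma^2}2(\gamma_0+\operatorname{Re}\gamma_{2m})\to\frac{\theta_1}2 .$$

Lemmas 2 and 3 therefore yield

$$\frac{\big(Q(m),\ 2[\Lambda(m)-\Lambda(m')]\big)}{\sqrt{(2m+1)\theta_2}}\xrightarrow{d}\big(\xi,\ 2\theta_1\theta_2^{-1/2}\xi'\big),$$

and (23) follows by the continuous mapping theorem. The limit has an atom of mass $1/2$ at zero. Hence a set outside which (16) holds contains all but finitely many points of $\mathcal E_0$. $\square$

These results give a test in which both $\sigma^2$ and the number of terms are determined from the data. Put $\hat\theta_2=S_n^4(4\pi^3)^{-1}\int_{-\pi}^{\pi}p^{-2}(u)\,du$. Under (15), Theorems 1 and 2 and Lemma 4 imply

$$\frac{n\sum_{|r|\le\hat N}|\hat c_r-c_r(\mu)|^2-(2\hat N+1)\hat\theta}{\sqrt{(2\hat N+1)\hat\theta_2}}\xrightarrow{d}\xi \tag{24}$$

outside $\mathcal E$. Under the conditions of the Corollary, (24) holds along all $n$. To test $H_0:\mu=\mu_0$, where $\mu_0\in V_2$ satisfies (15), compute the left side with $\mu=\mu_0$ and reject when it exceeds the $(1-\alpha)$-quantile of $\xi$. The level tends to $\alpha$ along the indicated sample sizes. Along the same sample sizes, (24) gives an asymptotically exact confidence ball for the Fourier sum of $\mu$ of the selected order.

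*Remark.* The criterion (19) is proved only under the doubling condition, and we do not claim that the rates (17) are optimal. Theorem 2 needs no doubling condition. Trigonometric polynomials are excluded from it because for them $\nu_n$ stays bounded.
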